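# Cutoff Calibration and Rule Classification in the Multi-Score Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-score regression discontinuity design (MRD), treatment is assigned by a Boolean combination of cutoff indicators, and each cutoff has its own complier effect. These effects show in which direction to move the cutoffs, so tuning stops when they all vanish. We determine what has been achieved at that point, for monotone rules and a treatment effect that is linear and increasing in the scores. With independent log-concave scores, the resulting cutoffs are globally optimal for AND-rules and OR-rules. For every other rule they can deliver an arbitrarily small fraction of the attainable gain, even at a local maximum. With independent Gaussian scores, a positive fraction is guaranteed exactly when the rule can be written using each indicator once. With correlated Gaussian scores, AND-rules and OR-rules guarantee a positive fraction exactly when no partial correlation is negative. For two scores, the guarantee is full optimality at every nonnegative correlation and disappears at every negative one.

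**Keywords:** Regression Discontinuity, Multi-Score RDD, Cutoff Calibration, Read-Once Functions, Log-Concavity, Total Positivity

## 1 Introduction

Many operational decisions are made by comparing several measurements with thresholds. The logical form of such a rule is usually fixed, while the thresholds are revised as evidence accumulates. Regression discontinuity design (RDD) supplies this evidence by measuring the effect of treatment on the units that a small revision would reassign.

Schwarz et al. (2025) develop this idea for general Boolean cutoff rules. They decompose a rule into subrules, categorize units by their response to each subrule, and identify the effect on its compliers. They propose these effects as a guide to improving the full rule, and illustrate the approach with rework decisions in LED production.

This paper asks whether the guide leads to good cutoffs. Suppose that the complier effect is zero at every individual cutoff. With one score and an increasing treatment effect, the cutoff is then optimal. With several scores, each cutoff determines who complies with the others, and a joint revision may help even though no single revision does.

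We give three classifications, stated as Theorems 1–3. Each identifies exactly when vanishing subrule effects guarantee a share of the attainable gain. The conditions involve only the Boolean form of the rule and the distribution of the scores, so they can be examined without outcome data.

Section 2 discusses earlier work. Section 3 gives the framework and results, Section 4 applies them to rework rules, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Literature

Identification in RDD goes back to Hahn et al. (2001). Papay et al. (2011), Reardon and Robinson (2012) and Wong et al. (2013) study effects along the frontiers of multi-score designs. We take the language of subrules and unit categories from Schwarz et al. (2025).

Changes of the cutoff are studied by Dong and Lewbel (2015), who identify the consequences of a marginal change, and by Marinescu et al. (2022), who optimize a single threshold. Zhang et al. (2022) learn safe policies from group-specific cutoffs on one score. Qiu and Stoye (2026) analyze the decision to raise one threshold of a two-score AND-rule under partial identification.

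The underlying optimization problem also appears in two other fields. In animal breeding, the AND-rule is known as selection by independent culling levels (Hazel and Lush, 1942). Ducrocq and Colleau (1989) compute cutoffs for correlated Gaussian traits by a Newton-type method. In decentralized detection, sensor thresholds satisfy coupled first-order conditions (Tenney and Sandell, 1981), and correlation can make the optimal rules irregular (Willett et al., 2000).

The closest optimality statement we know is Proposition 6 of Dubey and Huo (2026). For the power of a unanimity test with independent sites, they show that concavity on a logarithmic scale makes stationary thresholds globally optimal. Our Proposition 1 rests on the same kind of concavity, applied to an additive effect.

Our main contributions are the converse for every other monotone rule and the two Gaussian classifications. To our knowledge, these have not been obtained before. We use the characterization of read-once functions due to Gurvich (1977) and Karchmer et al. (1993), together with standard facts on log-concavity and total positivity.

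## 3 Calibration of Cutoff Rules in Multi-score RDD

### 3.1 Setup

Let $X=(X_1,\dots,X_K)$ be the scores, with $K\ge2$. Write $I_k=\mathbb 1[X_k>c_k]$ and $T=g(I_1,\dots,I_K)$. Throughout, the Boolean function $g$ is nondecreasing and depends on every argument. Thus no subrule $I_k$ has defiers. The implemented treatment equals $T$, and changing $c$ does not change the joint distribution of scores and potential outcomes.

Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ be the treatment effect, net of cost.

**Assumption 1.** $\tau(x)=a\cdot x-\theta$ for some $a\in\mathbb R^K_{>0}$ and $\theta\in\mathbb R$.

The family of cutoff rules is unchanged by increasing transformations of the individual scores. It therefore suffices that Assumption 1 and the distributional conditions below hold after such transformations, which need not be known.

A unit is a *complier* of $I_k$ if switching $I_k$, with the other indicators fixed, switches $T$. Denote this event by $\mathrm{ComP}_k$. The *subrule effect* is
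$$\tau_k(c)=\mathbb E[\tau(X)\mid X_k=c_k,\ \mathrm{ComP}_k].$$
This is the complier effect of $I_k$ in Schwarz et al. (2025). Under the usual continuity condition, it is the jump in a sharp RDD in $X_k$ after the nevertakers and alwaystakers have been removed.

We consider three classes of score distributions:

- $\mathcal L$: independent scores, each with a positive log-concave density on $\mathbb R$.
- $\mathcal G$: independent Gaussian scores.
- $\mathcal N(\Sigma)$: Gaussian scores with a given positive definite covariance $\Sigma$.

### 3.2 Problem description

The *value* of the cutoffs $c$, and their *gain* over the better of treating everyone and treating no one, are
$$V(c)=\mathbb E[\tau(X)\,T],\qquad W(c)=V(c)-\max\{0,\mathbb E\tau(X)\}.$$
Let $V^*$ and $W^*$ be the suprema over $c$, with $g$ fixed. We always have $W^*>0$. Indeed, $\mathbb E[\tau\mid X_k]$ is affine with positive slope for some $k$, and sending the other cutoffs to suitable infinite limits reduces $T$ to $I_k$.

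If $f_k$ is the density of $X_k$, then
$$\frac{\partial V}{\partial c_k}=-f_k(c_k)\Pr(\mathrm{ComP}_k\mid X_k=c_k)\,\tau_k(c).\tag{1}$$
A positive subrule effect therefore calls for a lower cutoff, and a negative one for a higher cutoff.

**Definition 1.** Cutoffs $c\in\mathbb R^K$ are *balanced* if $\tau_k(c)=0$ for all $k$. The *efficiency* of $T$ over a class $\mathcal P$ is
$$\operatorname{eff}(T,\mathcal P)=\inf\frac{\max\{W(c),0\}}{W^*}.$$
The infimum runs over distributions in $\mathcal P$, effects satisfying Assumption 1, and balanced cutoffs.

Efficiency one means that balance certifies optimality. Efficiency zero means that it guarantees no share of the gain.

### 3.3 Independent Log-Concave Scores

We call $\bigwedge_k I_k$ the AND-rule and $\bigvee_k I_k$ the OR-rule. For the AND-rule, effects at the current cutoffs bound the value of all other cutoffs.

**Proposition 1.** *Let $T$ be the AND-rule, let the distribution be in $\mathcal L$, and fix any $c\in\mathbb R^K$. Put $p_k=\Pr(X_k>c_k)$, $p=\prod_kp_k$ and $\tau_{\min}=\min_k\tau_k(c)$. The average effect on the treated is*
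$$v=\frac{\sum_k\tau_k(c)-\tau(c)}{K-1}.\tag{2}$$
*Moreover, $r=v-\tau_{\min}$ is positive, and*
$$V^*\le p\,r\,e^{v/r-1}\prod_k p_k^{-(\tau_k(c)-\tau_{\min})/r}.\tag{3}$$

Here $\tau(c)$ is the complier effect of the full rule, at the corner where all cutoffs meet. Every quantity on the right of (3) is thus identified by the design. At balanced cutoffs, the right side equals $pv=V(c)$.

The next result shows that, apart from the OR-rule, no other rule has even an approximate guarantee.

**Theorem 1.** *If $T$ is the AND-rule or the OR-rule, then $\operatorname{eff}(T,\mathcal L)=1$. For every other rule, $\operatorname{eff}(T,\mathcal L)=0$. This remains true if the infimum is restricted to local maximizers of $V$.*

### 3.4 Independent Gaussian Scores

Gaussian scores allow a guarantee for a larger family of rules.

**Definition 2.** A rule is *read-once* if it can be written with $\land$ and $\lor$ so that each indicator appears once.

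These are exactly the rules that can be reduced to single indicators by the decompositions of Schwarz et al. (2025), namely $G\land H$ and $G\lor H$ with $G$ and $H$ using disjoint sets of scores.

**Theorem 2.** *$\operatorname{eff}(T,\mathcal G)>0$ if and only if $T$ is read-once. If $T$ is not read-once, the infimum is zero even over local maximizers of $V$.*

**Example (two out of three).** Suppose treatment is given when at least two of three scores pass, and that the third score has little influence on the effect. Its cutoff then acts as a switch. A low $c_3$ gives $I_1\lor I_2$, and a high $c_3$ gives $I_1\land I_2$. When few units benefit from treatment, the second position is far better. However, once $c_1$ and $c_2$ have been tuned for the first position, moving the switch loses value. The proof finds such a switch in every rule that is not read-once.

### 3.5 Correlated Scores

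Let $Q=\Sigma^{-1}$. The partial correlation of $X_j$ and $X_k$ given the other scores has the sign of $-Q_{jk}$.

**Theorem 3.** *Let $T$ be the AND-rule or the OR-rule.*

1. *$\operatorname{eff}(T,\mathcal N(\Sigma))>0$ if and only if $Q_{jk}\le0$ for all $j\ne k$.*
2. *For $K=2$, the efficiency is one if the correlation is nonnegative and zero if it is negative.*

The condition in part 1 is multivariate total positivity of order two. For $K\ge3$, positive pairwise correlations do not imply it. The cutoffs that we construct when it fails are balanced, but we do not claim that they are local maximizers.

## 4 Application to Rework Decisions

The rework rule of Schwarz et al. (2025) is $T=I_D\land I_Y$, based on a distance score and a yield-improvement score. Their acknowledging operator implements $T$ exactly, which is the case covered here. We describe the implications under Assumption 1, without claiming that it holds for their data.

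**Stopping.** Two vanishing subrule effects certify the cutoffs if the scores are independent and log-concave, or Gaussian and nonnegatively correlated. With negatively correlated Gaussian scores they do not. For independent log-concave scores, (3) also bounds the remaining gain before balance is reached.

**The effect of the full rule.** For independent log-concave scores, (2) gives $\tau(c)=-(K-1)v<0$ at the optimum. A negative effect at the corner is therefore a feature of well-chosen cutoffs.

For example, take independent standard normal scores and $\tau(x)=x_1+x_2-\sqrt{2/\pi}$. The cutoffs $(0,0)$ are balanced and have value $0.199$. Raising both equally until the corner effect vanishes reduces the value to $0.159$.

**Adding a criterion.** With a third independent score, the guarantee depends on how the score enters the rule.

| Rule | Efficiency over $\mathcal L$ | Efficiency over $\mathcal G$ |
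|---|---|---|
| $I_D\land I_Y\land I_3$ | 1 | 1 |
| $(I_D\land I_Y)\lor I_3$ | 0 | positive |
| at least two of $I_D,I_Y,I_3$ | 0 | 0 |

## 5 Conclusion

Subrule effects always give the direction of a marginal improvement. We have classified when their vanishing also carries a global guarantee. The guarantee belongs to AND-rules and OR-rules under independent log-concave scores, and to read-once rules under independent Gaussian scores. For AND-rules and OR-rules, it survives Gaussian dependence exactly under total positivity.

The positive efficiencies in Theorem 2 and Theorem 3(1) depend on $K$ and $\Sigma$, respectively, and we have not computed them. In particular, we do not know whether the efficiency in Theorem 3(1) equals one for $K\ge3$. Rules with defiers and operators who act on private information are not covered.

## Appendix A: Proofs

### A.1 Preliminaries

We center the scores, so that $\mathbb E\tau=-\theta$ and $W=V$ whenever $\theta\ge0$. For independent scores we may also rescale so that every $a_k=1$. The function $V$ extends continuously to $[-\infty,\infty]^K$. Primes denote quantities evaluated at alternative cutoffs $c'$. We repeatedly use
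$$x\le r\,e^{x/r-1}\qquad(x\in\mathbb R,\ r>0).\tag{4}$$

**Duality.** Replace $(X,c,\theta)$ by $(-X,-c,-\theta)$ and $g(z)$ by $1-g(\mathbf 1-z)$. This changes $T$ to $1-T$ and $\tau$ to $-\tau$. It exchanges $\land$ and $\lor$, and preserves $W$, balance and the three distribution classes.

**Lemma 1.** *For a distribution in $\mathcal L$, every local maximizer of $V$ on $[-\infty,\infty]^K$ is finite, and hence balanced.*

*Proof.* Otherwise choose a local maximizer with the smallest positive number of infinite coordinates. Suppose $c_k=+\infty$, the other sign being dual. Replacing $c_k$ by a finite $x$ changes $V$ by
$$\Pr(\mathrm{ComP}_k)\,\mathbb E[(X_k+\kappa);\,X_k>x]$$
for a constant $\kappa$. The expectation is positive for large $x$, so $\Pr(\mathrm{ComP}_k)=0$. Since $g$ depends on $I_k$, another coordinate must be infinite. For large $x$ we then obtain a local maximizer with a smaller positive number of infinite coordinates, a contradiction. Balance follows from (1). ∎

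The next lemma extends examples from a few scores to the full rule. Fix $A\subset\{1,\dots,K\}$, centered scores $X_A$ with distribution in $\mathcal L$, and the effect $\sum_{k\in A}X_k-\theta$ with $\theta>0$. Let $\mathcal R$ be the set of rules obtained from $g$ by fixing the indicators outside $A$. Write $V_h$ for the value under $h\in\mathcal R$, and put $\bar V=\max_{h\in\mathcal R}V_h$.

**Lemma 2.** *Let $B\subset[-\infty,\infty]^A$ be a closed box. Suppose that all maximizers of $\bar V$ over $B$ lie in its interior relative to $[-\infty,\infty]^A$, and that $\max_B\bar V<\varepsilon\sup\bar V$. Take the remaining scores to be independent standard normals. Then, for some effect satisfying Assumption 1, $T$ has a balanced local maximizer with $W<\varepsilon W^*$.*

*Proof.* Add $\delta\sum_{k\notin A}X_k$ to the effect and call the resulting value $V^\delta$. Then $|V^\delta-V^0|\le\delta K$. Moreover, $V^0(c)$ is a convex combination of the $V_h(c_A)$, and its maximum over the other cutoffs is $\bar V(c_A)$.

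For small $\delta>0$, a maximizer of $V^\delta$ subject to $c_A\in B$ therefore has $c_A$ in the interior of $B$, and has value below $\varepsilon\sup V^\delta$. It is a local maximizer, so Lemma 1 applies. ∎

### A.2 Independent log-concave scores

**Proof of Proposition 1.** Put $m_k=\mathbb E[X_k\mid X_k>c_k]$ and $r_k=m_k-c_k>0$. Then
$$v=\sum_km_k-\theta,\qquad \tau_k(c)=v-r_k,\qquad \tau(c)=v-\sum_kr_k.$$
This gives (2) and $r=\max_kr_k$.

Let $u_k=-\log p_k$. Differentiation gives $dm_k/du_k=r_k$. The mean residual life $r_k$ of a log-concave distribution is nonincreasing in $c_k$ (Bagnoli and Bergstrom, 2005). Hence $m_k'\le m_k+r_k(u_k'-u_k)$. By (4),
$$V(c')=p'v'\le p\,r\,e^{v/r-1}\exp\Big(\sum_k(1-r_k/r)(u_k-u_k')\Big).$$
Since $u_k'\ge0$ and $1-r_k/r=(\tau_k-\tau_{\min})/r\ge0$, inequality (3) follows. ∎

**Proof of Theorem 1.** Proposition 1 and duality settle the AND-rule and the OR-rule. The remaining rules fall into two cases. In both we let $\theta\to\infty$.

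*Case 1: $T$ is not read-once.* A minterm is a minimal set of indicators that forces $g=1$ when set to one. A maxterm is a minimal set that forces $g=0$ when set to zero. Every minterm meets every maxterm. A monotone function depending on all its arguments is read-once if and only if all these intersections are singletons (Gurvich, 1977; Karchmer et al., 1993).

Thus some minterm and some maxterm share two indicators, say $I_1$ and $I_2$. Take $A=\{1,2\}$. Setting the rest of the minterm to one and everything outside it to zero gives $I_1\land I_2\in\mathcal R$. Dually, $I_1\lor I_2\in\mathcal R$. The only other possible members are $0,1,I_1,I_2$.

Let $X_1,X_2$ be standard normal, with density $\phi$ and survival function $\bar\Phi$. Let $B$ consist of the cutoffs $c_k=\theta+z_k/\theta$ with $|z_k|\le1$. The expansion of Mills' ratio gives, uniformly on $B$,
$$V_{I_k}=\phi(c_k)-\theta\bar\Phi(c_k)=\frac{\phi(\theta)}{\theta^2}\big(\psi(z_k)+o(1)\big),\qquad\psi(z)=(1+z)e^{-z}.$$
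Also $V_{I_1\land I_2}=O(\theta\phi(\theta)^2)$ on $B$, and $V_{I_1\lor I_2}=V_{I_1}+V_{I_2}-V_{I_1\land I_2}$. Hence $\theta^2\bar V/\phi(\theta)$ converges uniformly to $\psi(z_1)+\psi(z_2)$, whose only maximizer is $z=0$.

For large $\theta$, the maximizers over $B$ are therefore interior, and $\max_B\bar V\le e^{-\theta^2/2}$. In contrast,
$$V_{I_1\land I_2}(\theta/2+1,\theta/2+1)\ge e^{-\theta^2/4-O(\theta)}.$$
Lemma 2 now applies for any $\varepsilon>0$. This construction uses only Gaussian scores.

*Case 2: $T$ is read-once and uses both operations.* Write its formula with binary gates. By duality, we may assume that some $\lor$-gate is an input of an $\land$-gate. Choose $I_1$ and $I_2$ from the two branches of that $\lor$-gate, and $I_3$ from the other branch of the $\land$-gate. For $A=\{1,2,3\}$, the set $\mathcal R$ contains
$$h^*=(I_1\lor I_2)\land I_3,$$
and each other member arises by fixing some arguments of $h^*$.

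Let $X_1,X_3$ be standard normal. Let $X_2$ have density $\frac\beta2e^{-\beta|x|}$ with $\beta=2\theta/7$. Define
$$B=\{0.49\,\theta\le c_1,c_3\le0.51\,\theta,\quad 0.48\,\theta\le c_2\le\infty\}.$$
For $h\in\mathcal R$, let $h_0$ be $h$ with $I_2$ set to zero. Then $V_h=V_{h_0}+Z_h$, where $Z_h=\mathbb E[\tau;\,X_2>c_2,\ \mathrm{ComP}_2]$ and compliance refers to $h$.

This complier event is either empty or imposes a subset of the conditions $X_1\le c_1$ and $X_3>c_3$. For $x\ge0$ we have $\mathbb E[X_3\mid X_3>x]\le x+1$ and $\mathbb E(X_2-x)^+=e^{-\beta x}/(2\beta)$. Distinguishing whether $X_3>c_3$ is imposed, we obtain on $B$, for large $\theta$,
$$Z_h\le\max\Big\{e^{-2\theta^2/7},\ e^{-(0.49^2/2+0.14)\theta^2+O(\theta)}\Big\}\le e^{-0.26\,\theta^2}.$$

Next, $V_{h_0}\le0$ on $B$ unless $h\in\{I_1\land I_3,h^*\}$. For these two rules, $V_{h_0}=U:=V_{I_1\land I_3}$. Positivity of $U$ requires $c_1+c_3\ge\theta-2$. Writing $d_k=c_k-\theta/2$, we therefore have
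$$U\le\exp\big(-\theta^2/4-(d_1^2+d_3^2)/2+O(\theta)\big)\quad\text{on }B.$$
At $d_1=d_3=1$, we have $U\ge e^{-\theta^2/4-O(\theta)}$.

Consequently $\max_B\bar V=e^{-\theta^2/4+O(\theta)}$. The maximum can be attained only by $I_1\land I_3$ or $h^*$, and only with $c_1,c_3$ interior. On the face $c_2=0.48\,\theta$ we have $Z_{h^*}<0$, because the conditional mean effect is at most $0.99\,\theta+1+1/\beta-\theta$. For large finite $c_2$ we have $Z_{h^*}>0$. Since $Z_{I_1\land I_3}=0$, no maximizer lies on that face.

Finally,
$$V_{h^*}(\infty,\ 5\theta/7+1,\ 2\theta/7)\ge e^{-12\theta^2/49-O(\theta)}.$$
As $12/49<1/4$, Lemma 2 applies for any $\varepsilon>0$. ∎

### A.3 Independent Gaussian scores

**Proof of Theorem 2.** Case 1 above proves the negative statement. For the positive statement, let $X_k\sim N(0,\sigma_k^2)$ and $\tau=\sum_kX_k-\theta$. Constants $C$ and $O(\cdot)$ depend only on $K$.

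For a read-once formula $G$ with binary gates and finite cutoffs, let $S$ be the sum of its scores and $\sigma$ their largest standard deviation. Put
$$p=\Pr(G=1),\quad q=1-p,\quad m=\mathbb E[S\mid G=1],\quad n=-\mathbb E[S\mid G=0].$$
Then $pm=qn\le\sqrt K\sigma$. At a gate, subscripts $1,2$ refer to its two inputs.

Define $s^2$ and $M(t)$, for $t\ge0$, recursively. For a single indicator, set
$$s^2=\sigma^2,\qquad M(t)=\sigma^2t^2/2-\log(1+\sigma t).$$
For both quantities, take sums at $\land$-gates and maxima at $\lor$-gates. Then $\sigma\le s\le\sqrt K\sigma$.

The function $d(t)=s^2t^2/2-M(t)$ is the minimum over minterms $J$ of
$$(s^2-s_J^2)t^2/2+\sum_{k\in J}\log(1+\sigma_kt),\qquad s_J^2=\sum_{k\in J}\sigma_k^2.$$
Since $s^2=\max_Js_J^2$, we have $0\le d(t)\le K\log(1+\sigma t)$. A minimizing $J$ thus satisfies $(s^2-s_J^2)t\le2K\sigma$, so $d$ is $3K\sigma$-Lipschitz. Set
$$\Delta(t)=M(t)-\log p-mt.$$

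*Step 1: $\Delta(t)\ge-C$ for all cutoffs and all $t\ge0$.* For a single indicator with $\sigma=1$, Mills' ratio gives, uniformly in $c$,
$$-\log p=m^2/2+\log(1+m)+O(1),\qquad \frac1{m-c}=m+O(1).\tag{5}$$
Hence $\Delta(t)=(t-m)^2/2+O(1+|t-m|)$, which is bounded below.

At an $\land$-gate, $m$ and $\Delta$ are additive. At an $\lor$-gate,
$$p=p_1+q_1p_2,\qquad pm=q_2p_1m_1+q_1p_2m_2.$$
In particular, $m\ge0$ for every formula. Jensen's inequality gives $pe^{mt}\le p_1e^{m_1t}+p_2e^{m_2t}$, so $\Delta\ge\min(\Delta_1,\Delta_2)-\log2$. Step 1 follows by induction.

*Step 2: balance passes to subformulas.* Call the cutoffs *level* for $G$ if $\mathbb E[S\mid X_k=c_k,\mathrm{ComP}_k]$ has the same value $\gamma$ for every indicator of $G$. Here compliance refers to $G$. Put $r=m-\gamma$ and $\rho=n+\gamma$. Duality exchanges $(p,m,r)$ with $(q,n,\rho)$.

A complier for an $\land$-gate is a complier for one input whose other input equals one. Hence both inputs are level, with $\gamma=\gamma_1+m_2=\gamma_2+m_1$ and $r=r_1=r_2$.

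At an $\lor$-gate, dually, $\gamma=\gamma_1-n_2=\gamma_2-n_1$ and $\rho=\rho_1=\rho_2$. The mean of $S-\gamma$ is $r_1$ when only the first input equals one, $r_2$ when only the second does, and $r_1+r_2+\rho$ when both do. Thus
$$pr=p_1r_1+p_2r_2+p_1p_2\rho.\tag{6}$$
This identity and its dual show inductively that $r,\rho>0$.

*Step 3: at level cutoffs, $\Delta(t)\le C$ for $t=1/r$.* We use induction on the number of indicators. A single indicator is covered by (5), and an $\land$-gate by additivity.

We first record what the claim implies for a formula that satisfies it. By Step 1, for all $t'\ge0$,
$$-C\le\Delta(t')-\Delta(t)=\tfrac12s^2(t'-t)^2+(s^2t-m)(t'-t)-d(t')+d(t).$$
Take $t'=t\pm1/\sigma$. If $t<1/\sigma$, use $m\ge0$ in place of the negative shift. We obtain
$$m=s^2t+O(\sigma),\qquad-\log p=\tfrac12s^2t^2+O(1+\sigma t),\tag{7}$$
$$\Delta(t')=O(1)\quad\text{whenever }|t'-t|=O(1/\sigma).\tag{8}$$
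If the dual formula also satisfies the claim, then along any sequence of variances and level cutoffs,
$$p\to0\iff\sigma t\to\infty\iff\rho/\sigma\to\infty.\tag{9}$$
The first equivalence follows from (7). If $\sigma t\to\infty$, then $\rho\ge m-r$ gives $\rho/\sigma\to\infty$. Conversely, if $\rho/\sigma\to\infty$, the dual of (7) keeps $q$ away from zero. Then $\rho\le m+n\le\sqrt K\sigma/(pq)$ forces $p\to0$.

Now consider an $\lor$-gate, and suppose that $\Delta(t)\to\infty$ along a sequence. Rescale, relabel and pass to a subsequence so that the input scales satisfy $\sigma_2\le\sigma_1=1$ and $p_1$ converges.

If the limit is positive, then $r\ge p_1r_1$ stays away from zero by (6) and (7). Hence $\Delta(t)\le M(t)-\log p$ is bounded, a contradiction.

So $p_1\to0$. By (9), $\rho\to\infty$ and $p_2\to0$. For both inputs, $r_i=o(\sigma_i)$ and $n_i=O(\sigma_i)$, so $m_i=\rho+r_i-n_i=\rho+O(\sigma_i)$. Equation (7) gives
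$$t_i=\frac{\rho}{s_i^2}+O(1/s_i),\qquad r_i=\frac{s_i^2}{\rho}+O(\rho^{-2}),\qquad-\log p_i=\frac{\rho^2}{2s_i^2}+O(\rho/s_i).$$
In particular, $p_i$ and $n_i=p_im_i/q_i$ are $O(e^{-\rho^2/C})$. By (6),
$$r=\frac{p_1r_1+p_2r_2}{p_1+p_2}+O(e^{-\rho^2/C}).$$

Let $j$ be an input with $s_j=s\in[1,\sqrt K]$. Call input $i$ *close* if $s^2-s_i^2\le L/\rho$, where $L$ is a large constant. An input that is not close satisfies $1/s_i-1/s\ge L/(2s^3\rho)$, and hence
$$\log\frac{p_j}{p_i}\ge\rho\Big(\frac1{s_i}+\frac1s\Big)\Big[\frac\rho2\Big(\frac1{s_i}-\frac1s\Big)-C\Big]\ge\rho.$$
It follows that $r=s^2/\rho+O(\rho^{-2})$ and $t=\rho/s^2+O(1)$. Thus $t-t_i=O(1)$ for every close input.

An input that is not close also satisfies, eventually,
$$M_i(t)\le s^2t^2/2-Lt^2/(2\rho)<s^2t^2/2-K\log(1+t)\le M_j(t).$$
So $M(t)=M_i(t)$ for some close input $i$. For this input, $p\ge p_i$ and $m-m_i=(\gamma-\gamma_i)+(r-r_i)=O(\rho^{-2})$. By (8),
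$$\Delta(t)\le\Delta_i(t)+O(1)=O(1).$$
This contradiction completes the induction.

*Step 4: conclusion.* By duality, assume $\theta\ge0$. Balanced cutoffs are level for $T$ with $\gamma=\theta$, so $V(c)=pr$. For any $c'$, inequality (4) and Steps 1 and 3 give, with $t=1/r$,
$$V(c')=p'(m'-\theta)\le r\,p'e^{(m'-m)t}\le C\,r\,e^{M(t)-mt}=C\,e^{\Delta(t)}V(c)\le C'\,V(c).\qquad∎$$

### A.4 Correlated scores

Here $X\sim N(0,\Sigma)$ and $\|x\|^2=x^\top Qx$. Unless stated otherwise, constants depend only on $\Sigma$. For the AND-rule, write
$$p=\Pr(X>c),\qquad m=\mathbb E[X\mid X>c],\qquad m^{(k)}=\mathbb E[X\mid X_k=c_k,\ X_{-k}>c_{-k}].$$
With $v=a\cdot m-\theta$, we have $V=pv$ and $\tau_k=a\cdot m^{(k)}-\theta$.

**Lemma 3.** *Let $x^*$ minimize $\|x\|$ subject to $x\ge c$, and put $\lambda=Qx^*$. Uniformly in $c$,*
$$m=x^*+O(1),\qquad\|m\|^2=\|x^*\|^2+O(1),$$
$$-\log p=\tfrac12\|x^*\|^2+\sum_k\log(1+\lambda_k)+O(1).$$
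*Consequently, $R=-\log p-\|m\|^2/2$ satisfies $R-R'\le C(1+\|m-m'\|)$.*

*Proof.* The optimality conditions give $\lambda\ge0$ and $\lambda_k(x_k^*-c_k)=0$. At $x^*+y$, the density is a constant times
$$\exp\big(-\|x^*\|^2/2-\lambda\cdot y-\|y\|^2/2\big).$$
The lower limit of $y_k$ is nonpositive, and it is zero if $\lambda_k>0$.

Bound $\|y\|^2$ above and below by multiples of $\sum_ky_k^2$. The resulting integrals factorize. The $k$th factor has order $(1+\lambda_k)^{-1}$, and inserting $|y_k|$ makes it $O((1+\lambda_k)^{-2})$. This proves the formula for $p$ and gives $|m_k-x_k^*|=O((1+\lambda_k)^{-1})$.

The other claims follow from $\|m\|^2=\|x^*\|^2+2\lambda\cdot(m-x^*)+O(1)$ and $\lambda=Qm+O(1)$. ∎

When all off-diagonal entries of $Q$ are nonpositive, the scores are affiliated. Theorem 5 of Milgrom and Weber (1982) then gives the following property.

**(M)** For nondecreasing $h$, the expectation $\mathbb E[h(X)\mid l\le X\le u]$ is nondecreasing in $l$ and $u$.

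We use only affine $h$. By taking limits, we may allow infinite endpoints and $l_k=u_k$. In particular, $\Sigma$ has nonnegative entries. For AND-rules and OR-rules, each $\tau_k(c)$ is nondecreasing in $c$ and strictly increasing in $c_k$.

**Proof of Theorem 3(1), sufficiency.** By duality, it is enough to treat the AND-rule with $\theta\ge0$ and the OR-rule with $\theta>0$. In both cases $W=V$. Let $c$ be balanced.

*The AND-rule.* By (M), $m\ge m^{(k)}$. Balance therefore gives
$$v=a\cdot(m-m^{(k)})\ge a_k(m_k-c_k)>0.$$
Given $X>c$, the variable $y=X_k-c_k$ is nonnegative and log-concave (Prékopa, 1973). Its mean residual life is nonincreasing, so
$$\tfrac12\mathbb Ey^2=\int_0^\infty\mathbb E(y-x)^+dx\le(\mathbb Ey)^2.$$
Its standard deviation is thus at most its mean. For $\Gamma=\operatorname{Cov}(X\mid X>c)$, it follows that $a^\top\Gamma a\le K^2v^2$.

Let $f$ be the density of $X$. Differentiating $V(c)=\int_{y>0}\tau(c+y)f(c+y)\,dy$ gives
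$$0=\nabla V=p\,\big(a-Q(vm+\Gamma a)\big).$$
Conditioning a Gaussian on a convex set cannot increase its covariance (Brascamp and Lieb, 1976). So $\Gamma\preceq\Sigma$, and hence $\|\Gamma a\|^2\le a^\top\Gamma a$. With $t=1/v$, we conclude that
$$\|m-t\Sigma a\|=t\|\Gamma a\|\le K.$$

For any $c'$, put $\ell=\|m'-t\Sigma a\|$. Completing the square gives
$$\log p'+t\,a\cdot m'=\tfrac12t^2a^\top\Sigma a-\tfrac12\ell^2-R',$$
and the analogous identity holds at $c$. By (4) and Lemma 3,
$$\frac{V(c')}{V(c)}\le\frac{p'e^{t a\cdot m'}}{p\,e^{t a\cdot m}}\le\exp\Big(\tfrac12K^2-\tfrac12\ell^2+C(1+K+\ell)\Big).$$
The right side is bounded in $\ell$.

*The OR-rule.* Rescale so that $\Sigma_{kk}=1$ and $\sum_ka_k=1$. Put $b_k=(\Sigma a)_k\in[a_k,1]$, $b=\max_kb_k$ and $z=\theta/b$. Let $H(x)=\mathbb E(N-x)^+$ for a standard normal $N$. Note that $\mathbb E[\tau\mid X_k]=b_kX_k-\theta$.

Partition the treated units by the first score that passes. By (M), requiring the earlier scores to fail cannot raise the conditional mean of $\tau$. Hence
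$$V^*\le\sum_k\mathbb E(b_kN-\theta)^+\le K\,b\,H(z).\tag{10}$$

At balanced cutoffs, (M) gives $0=\tau_k(c)\le b_kc_k-\theta$. Thus $c_k\ge\theta/b_k\ge z>0$ for all $k$. Moreover, all subrule effects are nonnegative at any $c'\ge c$, so raising cutoffs cannot increase $V$. Sending all but $c_k$ to infinity yields
$$V(c)\ge\mathbb E[b_kX_k-\theta;\,X_k>c_k]\ge b_kH(c_k).\tag{11}$$

Suppose first that $z\ge z_0$, a large constant, and choose $k$ with $b_k=b\ge1/K$. Given $X_k=z+1/z$, each other score exceeds $z$ with probability at most $e^{-z^2/C}$, because its correlation with $X_k$ is below one. Set the $k$th cutoff to $z+1/z$ and the others to $z$. By Cauchy–Schwarz, the $k$th subrule effect there is
$$b/z-O(e^{-z^2/C'})>0.$$
Monotonicity forces $c_k\le z+1/z$. Since $H(z+1/z)\ge H(z)/C$, inequalities (10) and (11) give $V^*\le C\,V(c)$.

If $z<z_0$, choose $k$ with $a_k\ge1/K$. Since $c\ge0$, property (M) gives, for $j\ne k$,
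$$\mathbb E[X_j\mid X_k=c_k,\ X_{-k}\le c_{-k}]\ge\mathbb E[X_j\mid X_k=0,\ X_{-k}\le0]\ge-C.$$
Thus $0=\tau_k(c)\ge a_kc_k-C-z_0$, and $c_k$ is bounded. By (11), $V(c)$ is bounded away from zero, while (10) bounds $V^*$. ∎

**Proof of Theorem 3(1), necessity.** By duality, take the AND-rule. Suppose $Q_{jl}>0$ for some $j\ne l$. We first choose the cutoffs and then find an effect that balances them. Let $e_k$ denote the standard basis vectors.

Set $\lambda_j=0$, $\lambda_l=1$ and $\lambda_k=\Lambda$ otherwise, where $\Lambda$ is a large constant. Define
$$x=\Sigma\lambda,\qquad\delta=\frac{1+Q_{ll}}{Q_{jl}},\qquad c^\circ=x-\delta e_j,\qquad\tilde x=c^\circ+e_l.$$
The optimality conditions show that $x$ minimizes $\|\cdot\|$ on $\{y\ge c^\circ\}$. Also $(Q\tilde x)_l=0$, and $(Q\tilde x)_k>0$ for $k\ne j,l$. So $\tilde x$ is the minimizer on the face $y_j=c_j^\circ$.

Take $c=tc^\circ$ and let $t\to\infty$. Apply Lemma 3 to $X$, and to its recentered conditional distribution given $X_j=c_j$. This gives
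$$(m-m^{(j)})/t\to x-\tilde x=\delta e_j-e_l.\tag{12}$$

Given $X>c$, the vector $y=X-tx$ has density proportional to $e^{-t\lambda\cdot y-\|y\|^2/2}$ on the set where $y_j>-t\delta$ and $y_k>0$ for $k\ne j$. Rescaling these $y_k$ by $t$ and using dominated convergence gives $t\,\mathbb Ey_k\to1/\lambda_k$.

Integration in $y_j$ shows that $\mathbb E(Qy)_j$ equals the marginal density of $y_j$ at $-t\delta$. This is $O(e^{-t^2/C})$, since $\|y\|\ge t/C$ on that face and the normalizing integral has order $t^{1-K}$. Hence
$$t\,\mathbb Ey_j\to-\sum_{k\ne j}\frac{Q_{jk}}{Q_{jj}\lambda_k}.$$
The same calculation holds with one $y_k$, $k\neq j$, fixed at zero. Subtracting gives
$$t\,(m-m^{(k)})\to\frac1{\lambda_k}\Big(e_k-\frac{Q_{jk}}{Q_{jj}}e_j\Big)\qquad(k\ne j).\tag{13}$$

Now consider the $K$ linear equations $a\cdot(m-m^{(k)})=1$. Write them in terms of $\alpha=a/t$, and divide the $j$th equation by $t^2$. By (12) and (13), the system converges to
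$$\alpha_k-\frac{Q_{jk}}{Q_{jj}}\alpha_j=\lambda_k\quad(k\ne j),\qquad\delta\alpha_j=\alpha_l.$$
Positive definiteness gives $\delta>Q_{ll}/Q_{jl}>Q_{jl}/Q_{jj}$. The limit system is therefore nonsingular, with $\alpha_j=(\delta-Q_{jl}/Q_{jj})^{-1}>0$. Its whole solution $\alpha$ is positive for large $\Lambda$.

For large $t$, the original system thus has a positive solution $a=t(\alpha+o(1))$. Put $\theta=a\cdot m-1$. Then $c$ is balanced, $v=1$, and
$$V(c)=p\le Ce^{-t^2\|x\|^2/2}.$$

Since $\alpha=\lambda+(\alpha_j/Q_{jj})Qe_j$ and $\lambda_j=0$,
$$\alpha\cdot x=\|x\|^2,\qquad\alpha^\top\Sigma\alpha=\|x\|^2+\alpha_j^2/Q_{jj}>\|x\|^2.$$
In particular, $\theta=t^2(\|x\|^2+o(1))>0$, so $W=V$.

Let $\hat x=\kappa\Sigma\alpha$, with $\kappa$ slightly above $\|x\|^2/\alpha^\top\Sigma\alpha$. Then $\alpha\cdot\hat x>\|x\|^2$ and $\|\hat x\|<\|x\|$. For large $t$, every unit treated under the cutoffs $t\hat x$ has $\tau\ge1$. Lemma 3 gives $V^*\ge e^{-t^2\|\hat x\|^2/2-o(t^2)}$. Hence $V(c)/V^*\to0$. ∎

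**Proof of Theorem 3(2).** Negative correlation is covered by part 1. Take the AND-rule with unit variances and correlation $\kappa\ge0$.

A maximizer of $V$ on $[-\infty,\infty]^2$ has no coordinate $+\infty$, because $V^*>0$. It has no coordinate $-\infty$, because (M) gives $\tau_k\to-\infty$ as $c_k\to-\infty$ with the other cutoff fixed. So there is a balanced maximizer, and it suffices to show that balanced cutoffs are unique.

Suppose $c\ne c'$ are both balanced. By the monotonicity of the $\tau_k$, they cannot be ordered coordinatewise. We may therefore assume $c_1'>c_1$ and $c_2'<c_2$. Write
$$\tau_1(c)=\tau(c)+a_2\,\omega(c_2-\kappa c_1),\qquad\tau_2(c)=\tau(c)+a_1\,\omega(c_1-\kappa c_2),$$
where $\omega$ is the strictly decreasing mean residual life of $N(0,1-\kappa^2)$. From $c$ to $c'$, the first $\omega$-term strictly increases and the second strictly decreases. Hence $\tau_1-\tau_2$ cannot vanish at both points. ∎
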